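# How Much Realizability Does Transfer from an Abstract Simulator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Misra, Dudík and Schapire showed that a robust policy can be transferred from a deterministic abstract simulator to a perturbed rich-observation environment, with sample complexity independent of the number of states. Their algorithm, TASID, needs a class of inverse dynamics models that is correct at every state, including states the robust policy never visits. We determine how far this assumption can be weakened.

If the class is correct only at the states the robust policy visits, polynomially many episodes still suffice. However, every algorithm that accesses the class through an optimization oracle then needs exponentially many episodes or exponentially many oracle calls. The lower bound is unconditional and holds with two actions at every fixed positive perturbation level. A stretched-exponential version holds for oracles that jointly optimize $H^{1/15}$ models, where $H$ is the horizon. If the class is correct only on the transitions the robust policy makes, exponentially many episodes are needed even for a known class of four models.

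## 1 Introduction

A delivery robot with a floor plan can work out its route before it moves. What it must learn in the building is how to tell, from its camera, whether each move went as intended. It seems enough to learn this along the route. Why should the robot's perception model also have to be correct in the basement?

TASID [1] learns along the route, one step at a time. Its analysis nevertheless assumes that the model class $\mathcal F$ contains the true inverse dynamics everywhere. The assumption is needed because a robot that misreads one move gets lost without knowing it, and then gathers training data off the route. Such episodes are rare, so one might expect a more careful analysis to make the assumption unnecessary.

We show that no analysis can do this, and neither can any other algorithm that uses the same kind of oracle. For a fixed perturbation level and $\ln|\mathcal F|=O(H)$, the picture is as follows.

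| Where $\mathcal F$ is correct | Episodes, with unrestricted access to $\mathcal F$ | Episodes, with polynomially many oracle calls |
|---|---|---|
| Every state | polynomial [1] | polynomial [1] |
| States the robust policy visits | polynomial (Theorem 1) | $e^{\Theta(H)}$ (Theorem 2, Proposition 3) |
| Transitions the robust policy makes | $e^{\Omega(H)}$ (Theorem 4) | $e^{\Omega(H)}$ (Theorem 4) |

Our main result is the gap in the middle row. In the hard instances, lost episodes cancel the evidence that would single out the correct model for the next step. The learner misses that model and loses more episodes, which then hide a larger error one step later. An exponentially small initial error grows until almost every episode is lost.

## 2 Related Work

**Transfer with known latent dynamics.** Our setting is that of Liu et al. [1], who give upper bounds under full realizability. Amortila et al. [2] show that rich-observation RL can be statistically hard even when stochastic latent dynamics are known. Our instances satisfy all the assumptions of [1] on the dynamics.

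**Oracle lower bounds.** Golowich, Moitra and Rohatgi [3] show, under a cryptographic assumption, that regression on single observations is an insufficient oracle for block MDPs. Rohatgi and Foster [4] show that regression on pairs of observations suffices for reward-free exploration when the decoder is realizable. Our lower bound allows arbitrary objectives on models of pairs, and treats the class as a black box, as Hazan and Koren [5] do in online learning.

**Error amplification.** Rohatgi et al. [6] prove that step-by-step imitation learners amplify misspecification by a factor $\Omega(H)$. In our instances there is no misspecification along the target policy, the amplification is exponential, and the learner need not work step by step.

**Techniques.** Combination locks with uninformative observation labels are standard (e.g., [7]). Cancelling evidence with corrupted examples goes back to Kearns and Li [8]. Interpolation at perfect squares is borrowed from the dual polynomial for OR [9]. Our algorithm uses pairwise tournaments [10] and a standard calculation for noisy labels [11].

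## 3 Problem Setting

Throughout, $0<\eta<1/2$, $\gamma=1-2\eta$ and $\lambda=\eta/(1-\eta)$.

### 3.1 Target environment and abstract simulator

The *abstract simulator* is a known deterministic MDP with actions $\mathcal A$, horizon $H$, start state $s_{\rm init}$, successor maps $\mathrm{next}_h(s,a)$ and rewards $R^\circ_h(s,a)\in[0,1]$.

In the *target environment*, action $a$ is replaced by a *shadow action* drawn from an unknown distribution $\xi_h(\cdot\mid s,a)$ with $\xi_h(a\mid s,a)\ge1-\eta$. The target's transitions $T^\star_h$ and rewards are those of the simulator, averaged over the shadow action. The agent does not see the state $s$. It sees an observation $x$ emitted by $s$, and different states emit disjoint sets of observations.

The *robust policy* $\rho$ is computed as in [1]. Starting from $\tilde V_{H+1}=0$, set

$$\tilde Q_h(s,a)=R^\circ_h(s,a)+\tilde V_{h+1}(\mathrm{next}_h(s,a)),\qquad \tilde V_h(s)=(1-\eta)\max_a\tilde Q_h(s,a)+\eta\min_a\tilde Q_h(s,a).$$

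Then $\rho_h(s)$ is the smallest maximizer of $\tilde Q_h(s,\cdot)$. We write $V^\rho$ for the value of $\rho$ in the target when it is given the true states.

### 3.2 Three kinds of realizability

A *model* maps pairs of observations to distributions over actions. If $x,x'$ are emitted by $s,s'$, the true inverse dynamics are

$$f^\star_h(a\mid x,x')=\frac{T^\star_h(s'\mid s,a)}{\sum_{a'}T^\star_h(s'\mid s,a')}.$$

**Definition 1.** Suppose that for each $h<H$, some member of the finite class $\mathcal F$ equals $f_h^\star$ on a specified set of pairs. We call $\mathcal F$

- *fully realizable* if the set consists of all pairs that can occur at steps $h,h+1$;
- *state-realizable* if it consists of those pairs whose first state is visited by $\rho$ at step $h$ with positive probability in the target;
- *transition-realizable* if it consists of the pairs that $\rho$ itself can produce there.

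Under full realizability, TASID uses $O\big(H^4|\mathcal A|^3\ln(|\mathcal F|/\delta)/(\epsilon\gamma^2)\big)$ episodes [1, Appendix B].

### 3.3 The learning setting

The learner runs episodes in the target, seeing observations and rewards. It outputs a policy $\pi$ that may depend on the history of observations. The goal is $V^\pi\ge V^\rho-\epsilon$ with probability at least $1-\delta$.

**Definition 2.** In a *$k$-ary oracle call*, the learner names a measurable total order on $k$-tuples of models. It receives a complete description of the highest tuple in $\mathcal F^k$. An *oracle algorithm* knows a bound on $|\mathcal F|$ and accesses $\mathcal F$ only through such calls. Its other computation is unrestricted.

A unary call can therefore optimize any objective, including the log-likelihood used by TASID. With $|\mathcal F|+1$ calls the learner can list the whole class.

## 4 Main Results

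All proofs are in the appendix.

### 4.1 State realizability suffices statistically

Let $g_f(x,x')$ be the smallest maximizer of $f(\cdot\mid x,x')$. A sequence $\mathbf f=(f_1,\dots,f_{H-1})$ of models decodes states by

$$\phi^{\mathbf f}_1=s_{\rm init},\qquad \phi^{\mathbf f}_{h+1}=\mathrm{next}_h\big(\phi^{\mathbf f}_h,\,g_{f_h}(x_h,x_{h+1})\big).$$

The policy $\pi^{\mathbf f}$ plays $\rho_h(\phi_h^{\mathbf f})$. Our algorithm compares two sequences only at their first disagreement, so that lost episodes never count against the correct sequence.

**Algorithm 1.** Set $\Gamma=\ln(H|\mathcal F|^H/\delta)$ and $n_D=\lceil 4H^3|\mathcal A|\Gamma/(\epsilon\gamma^2)\rceil$. Choose any $\mathbf f^{(1)}\in\mathcal F^{H-1}$. For $h=1,\dots,H-1$:

1. Collect $n_D$ samples $(x_{1:h+1},a_h)$ by following $\pi^{\mathbf f^{(h)}}$ for $h-1$ steps and then acting uniformly at random.
2. Let $E_h(\mathbf f,\mathbf f')$ be the event that $\mathbf f,\mathbf f',\mathbf f^{(h)}$ decode the same states through step $h$, while $\phi^{\mathbf f}_{h+1}\ne\phi^{\mathbf f'}_{h+1}$. Let $S_h(\mathbf f,\mathbf f')$ be the sum over the samples of
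$$\mathbf 1\{E_h(\mathbf f,\mathbf f')\}\big(\mathbf 1\{a_h=g_{f_h}(x_h,x_{h+1})\}-\mathbf 1\{a_h=g_{f'_h}(x_h,x_{h+1})\}\big).$$
3. Let $\mathbf f^{(h+1)}$ be any $\mathbf f\in\mathcal F^{H-1}$ with $S_i(\mathbf f',\mathbf f)\le2\Gamma/\ln(1/\lambda)$ for all $i\le h$ and all $\mathbf f'\in\mathcal F^{H-1}$. If there is none, choose arbitrarily.

Return $\pi^{\mathbf f^{(H)}}$.

**Theorem 1.** *If $\mathcal F$ is state-realizable, Algorithm 1 returns $\pi$ with $V^\pi\ge V^\rho-\epsilon$ with probability at least $1-\delta$. The number of episodes is*
$$O\!\left(\frac{H^4|\mathcal A|\,\big(H\ln|\mathcal F|+\ln(H/\delta)\big)}{\epsilon(1-2\eta)^2}\right).$$

### 4.2 State realizability does not suffice for oracle algorithms

Algorithm 1 reads all of $\mathcal F$. The next theorem shows that this is essentially unavoidable.

**Theorem 2.** *Let $N\ge2$ be an integer, and suppose that either*

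*(a) $k=1$, $H\ge8$ and $\Lambda=\eta^2\lfloor H/8\rfloor$; or*

*(b) $k$ and $\Lambda$ are positive integers with $\eta H\ge5\cdot10^5(k+1)^{10}\Lambda^4$.*

*There are a two-action simulator, a number $L\ge H/4$, and a distribution over targets and classes with the following properties. Almost surely, $\mathcal F$ is state-realizable, $|\mathcal F|\le HN$ and $V^\rho=L$. Every oracle algorithm using at most $n$ episodes and $Q$ calls of arity $k$ satisfies*
$$\mathbb E[V^\pi]\le H^k\left(10(n+1)e^{-\Lambda}+\frac QN\right)L.$$

To obtain half the value of $\rho$ with probability $1/2$, an algorithm therefore needs

$$n+1\ge \frac{e^\Lambda}{80H^k}\qquad\text{or}\qquad Q\ge\frac{N}{8H^k}.$$

Take $N=\lceil e^\Lambda\rceil$, so that $\ln|\mathcal F|=O(H)$. For fixed $\eta$, part (a) forces $e^{\Omega(H)}$ episodes or calls. This is a fixed power of the number of states, so independence from the state space is lost. Part (b) forces $\exp(\Omega(H^{1/12}))$ episodes or calls at arity $\lfloor H^{1/15}\rfloor$.

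For fixed $k$, part (b) remains superpolynomial down to $\eta=\mathrm{polylog}(H)/H$. This range is optimal up to the polylogarithmic factor, since blindly replaying the unperturbed route of $\rho$ loses at most $\eta H^2$.

For fixed $\eta$, the exponent in part (a) has the right order.

**Proposition 3.** *Modify TASID to maximize the empirical accuracy of $g_f$ in place of the likelihood. Under state realizability, it meets the learning goal with $H-1$ unary calls and $\lceil2H^2\epsilon^{-2}(1+|\mathcal A|/\gamma)^{2H}\ln(H|\mathcal F|/\delta)\rceil$ episodes per step.*

### 4.3 Transition realizability does not suffice

**Theorem 4.** *For $H\ge8$ there are a four-action simulator, a fixed class of four models, and a distribution over targets with the following properties. Almost surely, the class is transition-realizable and $V^\rho=L\ge H/4$. Every algorithm using at most $n$ episodes satisfies*
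$$\mathbb E[V^\pi]\le2(n+1)e^{-\eta^2\lfloor H/8\rfloor}L.$$

## 5 Conclusion and Future Work

Correctness of the model class away from the robust policy's route is unnecessary for sample efficiency. Without it, however, no algorithm can be both sample-efficient and oracle-efficient.

Two questions remain open. Our bounds do not determine how the exponent in Theorem 2(a) depends on $\eta$. Also, Theorem 2 concerns black-box maximization, and it does not rule out efficient methods that exploit the structure of a particular class.

---

Appendix A proves the upper bounds, Appendix B proves Theorem 2, and Appendix C proves Theorem 4.

## A Proofs for the Upper Bounds

Let $\mathbf f^\star\in\mathcal F^{H-1}$ witness state realizability. Suppose $\rho$ visits $s$ at step $h$, and $s'$ is a possible successor. Then

$$T^\star_h(s'\mid s,a)\ge1-\eta\ \text{ if }\mathrm{next}_h(s,a)=s',\qquad T^\star_h(s'\mid s,a)\le\eta\ \text{ otherwise}.\tag{1}$$

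Some action is of the first kind, so the action predicted by $\mathbf f^\star$ is too. By induction, $\mathbf f^\star$ decodes correctly along trajectories of $\rho$, and for one further step under any action.

### A.1 Proof of Theorem 1

Fix $h$ and $\mathbf f$, and condition on the earlier stages. On $E=E_h(\mathbf f,\mathbf f^\star)$, the roll-in agrees with $\mathbf f^\star$, so it has followed $\rho$. At step $h+1$, $\mathbf f^\star$ is right and $\mathbf f$ is wrong.

Let $p_+$ be the probability that $E$ occurs and $a_h$ is the action predicted by $\mathbf f^\star$. Define $p_-$ likewise for $\mathbf f$. The event $E$ depends only on observations, so (1) gives

$$p_-\le\lambda p_+,\qquad \Pr\nolimits_\rho(E)\le|\mathcal A|\,p_+/(1-\eta).$$

A summand $X$ of $S_h(\mathbf f,\mathbf f^\star)$ therefore satisfies

$$\mathbb E\,\lambda^{-X/2}=1+p_-(\lambda^{-1/2}-1)-p_+(1-\sqrt\lambda)\le1-p_+(1-\sqrt\lambda)^2 .$$

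By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $h$ and $\mathbf f$,

$$\tfrac12\ln(1/\lambda)\,S_h(\mathbf f,\mathbf f^\star)\le\Gamma-n_D\,p_+(1-\sqrt\lambda)^2 .$$

On this event $\mathbf f^\star$ passes every test. Since $S_h$ is antisymmetric, every $\mathbf f$ that passes the tests of stage $h$ has $n_Dp_+(1-\sqrt\lambda)^2\le2\Gamma$. Using $1-\sqrt\lambda\ge\gamma/(2(1-\eta))$, we get

$$\Pr\nolimits_\rho\big(E_h(\mathbf f,\mathbf f^\star)\big)\le\frac{8|\mathcal A|\Gamma}{n_D\gamma^2}\le\frac{2\epsilon}{H^3}.\tag{2}$$

Consider a trajectory of $\rho$ on which $\mathbf f^{(H)}$ errs. Take the least $h$ such that $\mathbf f^{(h)}$ errs by step $h$, and let $i+1$ be the step of its first error. Then $i<h$, so $\mathbf f^{(i)}$ is correct through step $i$, and $E_i(\mathbf f^{(h)},\mathbf f^\star)$ occurs.

There are at most $H^2/2$ pairs $(i,h)$, so by (2) these trajectories have probability at most $\epsilon/H$. On all others the returned policy acts as $\rho$ does. Total reward lies in $[0,H]$, which finishes the proof. ∎

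### A.2 Proof of Proposition 3

At stage $h$ the algorithm rolls in with the models already chosen, takes a uniform action, and chooses $f_h$. By Hoeffding's inequality, with probability at least $1-\delta$, each $f_h$ has population accuracy at most $\tau=(\epsilon/H)(1+|\mathcal A|/\gamma)^{-H}$ below that of the $h$-th model of $\mathbf f^\star$.

Let $e_h$ be the probability that the learned policy has decoded wrongly by step $h$. By (1), correctly decoded roll-ins contribute at least $(\gamma/|\mathcal A|)(e_{h+1}-e_h)$ to this accuracy deficit. The other roll-ins contribute at least $-e_h$. Hence

$$e_{h+1}+\tau\le(1+|\mathcal A|/\gamma)(e_h+\tau).$$

Since $e_1=0$, we get $e_H\le\epsilon/H$. ∎

## B Proof of Theorem 2

### B.1 The lock

Let $J\le H/4$ and $L=H-3J$. States are strings of actions, and each step appends the shadow action.

- The first $J$ symbols form the *address* $u$.
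- Then come $J$ *rounds*. Round $j$ has a *sensing* step with shadow action $b_j$, followed by a *check* step with shadow action $c_j$.
- A state is *broken* if it contains some $b_j\notin\{0,1\}$ or some $c_j\ne b_j$. Otherwise it is *intact*.
- Each of the last $L$ steps pays 1 at intact states. All other rewards are 0.

For $h\le H$, $\tilde V_h$ is positive exactly at intact states. At these states $\rho$ plays 0 when sensing and repeats $b_j$ when checking.

In all our targets, address steps flip the lowest bit of the action with probability $\eta$. Check steps and the last $L$ steps are unperturbed. At sensing steps, action 0 always has its shadow action in $\{0,1\}$. Thus $\rho$ stays intact and $V^\rho=L$.

Each state emits one fixed observation $(h,u,y,v)$, consisting of the step, the address so far, a *display* $y$ and a *tag* $v\in[0,1)$. The display is the last symbol of the state, except just after a sensing step. States of length at most $J$ have tag 0. Other tags are independent and uniform unless specified below.

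Distinct states almost surely have distinct observations, so the target is a block MDP. Two fixed models, which read the display, give the exact inverse dynamics at all non-sensing steps.

Whatever the agent does, any given address occurs with conditional probability at most $(1-\eta)^J$. Hence

$$\Pr(\text{an address repeats within }n+1\text{ episodes})\le(n+1)^2(1-\eta)^J.\tag{3}$$

### B.2 From hidden keys to an oracle lower bound

Take $\mathcal A=\{0,1\}$. A *design* is a random choice of sensing perturbations, displays and tags for the states extending one address, together with *keys* $\kappa_1,\dots,\kappa_J$. We require two things of every intact sensing state in round $j$:

- its action is flipped with probability $\eta$;
- both its children satisfy $b_j=\mathrm{dec}_j(\kappa_j,y,v)$, for a fixed function $\mathrm{dec}_j$.

Draw the design independently for every address. This gives a target and a *true table* of keys $(\kappa_j(u))_{j,u}$. A table defines $J$ models: the $j$-th reads $(u,y,v)$ from its second observation and gives probability $1-\eta$ to the action $\mathrm{dec}_j(\kappa_j(u),y,v)$.

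Draw $N-1$ independent *decoy* tables from the same law. Let $\mathcal F$ consist of the two fixed models and the models of all $N$ tables. Then $\mathcal F$ is state-realizable, and $|\mathcal F|\le JN+2\le HN$.

The *null environment* with parameters $\omega_1,\dots,\omega_J$ pays no reward and uses fresh uniform tags after the address. After sensing action $a$ in round $j$, it displays $a\oplus W_j$ for an independent $W_j\sim\mathrm{Ber}(\omega_j)$. Its other displays behave as in the target.

**Definition 3.** A design is *$(k,\zeta)$-hiding* if there is a null environment with the following property. For every set $I$ of $k$ rounds, and every strategy for the part of an episode after the address, the pair $(\kappa_I,\text{transcript})$ is within total variation $\zeta$ of $\kappa_I$ paired with an independent null transcript. The strategy does not see the keys.

**Lemma 5.** *For a $(k,\zeta)$-hiding design, put $\Delta=(n+1)\zeta+(n+1)^2(1-\eta)^J$. Every algorithm as in Theorem 2 has*
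$$\mathbb E[V^\pi]/L\le(J^k+1)\Delta+kJ^kQ/N .$$

*Proof.* Append one episode in which the output policy is played. Let $\mathcal F^-$ contain only the fixed models and the decoy models. In the *decoy run*, all calls are answered from $\mathcal F^-$. This run is an agent with no oracle, whose private randomness includes the decoy tables.

Fix $I$. Every new address has a fresh design. Coupling episode by episode and using (3), we find that the decoy run, together with columns $I$ of the true table, is within total variation $\Delta$ of a decoy run in the null environment together with independent columns. In particular, the decoy run earns a reward with probability at most $\Delta$.

Let $\mathcal B_I$ be the event that adding the true models of the rounds in $I$ to $\mathcal F^-$ would change the answer to some call of the decoy run. It is determined by that run and those columns. So its probability is at most $\Delta$ plus its probability in the null environment.

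In the null environment, run the algorithm with the full class $\mathcal F$. Call a table *exposed* if some returned model comes from that table, comes from no other table, and is not one of the fixed models. At most $kQ$ tables are exposed. The run depends on the tables only through the set $\mathcal F$, so by symmetry the true table is exposed with probability at most $kQ/N$.

If the true table is not exposed, every answer lies in $(\mathcal F^-)^k$. The run then equals the decoy run, and $\mathcal B_I$ does not occur. Hence $\Pr(\mathcal B_I)\le\Delta+kQ/N$ in the target.

A tuple contains at most $k$ true models. So if none of the at most $J^k$ events $\mathcal B_I$ occurs, the actual run equals the decoy run. Finally, $\mathbb E[V^\pi]/L$ is the probability that the appended episode is rewarded. ∎

### B.3 Hiding one key: part (a)

Let $m=\lfloor H/8\rfloor$, $J=2m$, and $r_j=\min\{1,(1+\lambda^2)^{j-m-1}\}$. In round $j$ write $r=r_j$ and $r'=r_{j+1}$, and put

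$$o_1=r,\quad o_0=\lambda^2r,\quad q_w=\frac{o_w}{1+o_w},\quad q=\frac{\lambda r}{1+\lambda r},\quad p=\frac{q_1}{1+r}.$$

Suppose $Z\sim\mathrm{Ber}(q)$, and $W$ is $Z$ flipped with probability $\eta$. Bayes' rule gives $\Pr(Z=1\mid W=w)=q_w$. Let $\omega_j=\Pr(W=1)$.

**The design.** The keys are independent and uniform on $[0,1)$. Every broken state is either a *mask* or *idle*, so there are three modes in all. We draw the design down the tree, with independent randomness at each state.

1. *Sensing at an intact state.* The action is flipped with probability $\eta$. Each child draws $Z\sim\mathrm{Ber}(q)$ and displays $y=b_j\oplus Z$.
2. *Sensing at a broken state.* The action is unperturbed. Each child keeps its parent's mode, draws $W\sim\mathrm{Ber}(\omega_j)$, and displays $y=b_j\oplus W$. It draws $Z\sim\mathrm{Ber}(p)$ if idle, and $Z\sim\mathrm{Ber}((q_1-q_W)/r)$ if a mask.
3. *Tags.* Each such child has tag $v=U+\kappa_j \bmod 1$. Here $U$ is uniform on $[0,p)$ if $Z=1$, and on $[p,1)$ otherwise.
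4. *Checking.* Let $e=c_j\oplus y$. An intact state stays intact exactly when $e=Z$. If it breaks, it becomes a mask when $e=0$ and idle when $e=1$. Idle states stay idle. A mask stays a mask with probability $\theta_{W,e}$ and otherwise becomes idle, where
$$\theta_{w,0}=\frac{(1-q_w)(r'-o_w)}{r},\qquad\theta_{w,1}=\frac{r'q_w}{r}.$$

These are valid probabilities, because $\lambda^2r\le o_w\le r\le r'\le\min\{1,(1+\lambda^2)r\}$ and $q_0\le q_1\le r$. The key and tag determine $Z$, so $\mathrm{dec}_j=y\oplus Z$ is as required.

**Lemma 6.** *This design is $(1,2(1+\lambda^2)^{-m})$-hiding.*

*Proof.* Consider an idealized episode in which rewards are replaced by 0, and round 1 begins in mask mode with probability $r_1/(1+r_1)$. In every mode, the display XOR the sensing action is a bit $W$ with law $\mathrm{Ber}(\omega_j)$.

We claim that, given the transcript at the start of round $j$,

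$$\Pr(\text{mask})=r_j\Pr(\text{intact}).\tag{4}$$

This holds for $j=1$. Suppose it holds in round $j$, with $\Pr(\text{intact})=g$. Seeing $W$ does not change the mode probabilities. Neither does seeing the tag, which is padded by $\kappa_j$. After the check:

- If $e=0$, the intact probability is $g(1-q_W)$. The mask probability is $gq_W+rg\theta_{W,0}=r'g(1-q_W)$.
- If $e=1$, the intact probability is $gq_W$. The mask probability is $rg\theta_{W,1}=r'gq_W$.

This proves (4).

Now condition on one key $\kappa_j$. Nothing before round $j$ depends on it. By (4), given the earlier transcript and $W$,

$$\Pr(Z=1)=gq_W+rg\,\frac{q_1-q_W}{r}+\big(1-(1+r)g\big)p=p .$$

So $U$, and hence the tag, is uniform even given $\kappa_j$. Every other round has a fresh bit $W$ and a tag padded by an independent key. The idealized transcript is therefore exactly null and independent of $\kappa_j$.

The real and idealized episodes can be coupled to agree unless the latter starts as a mask or ends intact. The first event has probability at most $r_1=(1+\lambda^2)^{-m}$.

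In rounds $j>m$ we have $q=\eta$ and $q_w\le1/2$. The best guess for $Z$ is then 0, so an intact episode passes each such round with probability at most $1-\eta=(1+\lambda)^{-1}$. The second event thus also has probability at most $(1+\lambda^2)^{-m}$. ∎

**Proof of Theorem 2(a).** We have $\ln(1+\lambda^2)\ge\lambda^2/(1+\lambda^2)\ge\eta^2$. Let $x=(n+1)e^{-\Lambda}$. We may assume $x\le1$, since the bound is otherwise trivial. Then $\Delta\le2x+x^2\le3x$, and Lemma 5 gives the result. ∎

### B.4 Hiding many keys: part (b)

Set

$$d=k+1,\quad K=\lceil5\cdot10^4d^{10}\Lambda^3/\eta\rceil,\quad B=2\Lambda,\quad J=KB\le H/4.$$

Divide the rounds into $B$ blocks of length $K$. For $1\le i\le d$, define sparse rates $\alpha_i=i^2\Lambda/K$ and dense rates $\beta_i=i^2/d^2$. Note that $\alpha_i\le\eta/d^2$.

The keys will be bits $z_j$, and $w_j$ will be the display XOR the sensing action. We first construct their joint law.

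For $\alpha\le\beta$, let $P_{\beta,\alpha}$ be the law of $K$ independent pairs $(z,w)$ drawn as follows. With probabilities $1-\beta$, $\beta-\alpha$ and $\alpha$, start from $(0,0)$, $(1,0)$ and $(1,1)$ respectively. Then flip the second bit with probability $\eta$. Under $P_{\beta,0}$, the bits $w$ are i.i.d. $\mathrm{Ber}(\eta)$ and independent of $z$. Put

$$O=P_{0,0},\qquad D=\frac1d\sum_{j=1}^d P_{\beta_j,0}.$$

For signed measures, write $\sigma\equiv\sigma'$ if they have the same marginal on $(z_I,w)$ whenever $|I|\le k$. This relation is preserved by linear combinations and tensor products. We write $\|\cdot\|$ for the $\ell_1$ norm, and $|\sigma|$ for the pointwise absolute value.

**Interpolation.** Let $\ell_i(x)=\prod_{j\ne i}(j^2-x)/(j^2-i^2)$ be the Lagrange polynomials for the nodes $1,4,\dots,d^2$. For $0\le x\le1$,

$$|\ell_i(x)|\le|\ell_i(0)|=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2 .$$

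The law of one pair is affine in $\beta$, and the law of its second bit does not depend on $\beta$. So each marginal of $P_{\beta,\alpha}$ on $(z_I,w)$ is a polynomial in $\beta$ of degree at most $k$. Consequently,

$$O\equiv\sum_i\ell_i(0)P_{\alpha_i,0},\qquad P_{\alpha_i,\alpha}\equiv\sum_j\ell_j(d^2\alpha_i)P_{\beta_j,\alpha}\quad\text{for }\alpha\in\{0,\alpha_i\}.\tag{5}$$

The next lemma says that, to an observer of $k$ keys, the dependence between $z$ and $w$ in a sparse block looks like a slight change to a dense block.

**Lemma 7.** *For each $i$ there are signed measures $G_i,\sigma_i$ with $P_{\alpha_i,\alpha_i}-P_{\alpha_i,0}\equiv G_i+\sigma_i$, such that $G_i$ has total mass zero, $|G_i|\le D/(8d)$, and $\|\sigma_i\|\le8de^{-\Lambda}$.*

*Proof.* Fix $j$, and write $P_0=P_{\beta_j,0}$ and $P_1=P_{\beta_j,\alpha_i}$. Under $P_0$, the likelihood ratio $R=P_1/P_0$ is a product of $K$ independent copies of $1+X$, where

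$$X=(\alpha_i/\beta_j)\,z\,\chi(w),\qquad \chi(1)=\gamma/\eta,\qquad\chi(0)=-\gamma/(1-\eta).$$

We have $\mathbb EX=0$, $|X|\le d^4\Lambda/(\eta K)$ and $\mathbb EX^2\le d^6\Lambda^2/(\eta K^2)$.

For $2\le|t|\le129d^2\Lambda$ we have $|tX|\le1/4$, so Taylor's theorem gives $(1+X)^t\le1+tX+3t^2X^2$. By the choice of $K$,

$$\mathbb E_{P_0}R^t\le\exp(3t^2K\,\mathbb EX^2)\le e^\Lambda .$$

Let $\vartheta=1/(64d^2)$ and $t_0=128d^2\Lambda$, so that $t_0\vartheta=2\Lambda$. Markov's inequality with $t=t_0+1$ and $t=-t_0$ gives

$$P_1(R>e^\vartheta)\le e^{-\Lambda},\qquad P_0(R<e^{-\vartheta})\le e^{-\Lambda}.$$

Each of these events is no more likely under the other measure. Hence $C=\{|\ln R|\le\vartheta\}$ has probability at least $1-2e^{-\Lambda}$ under both.

Define a probability measure $\tilde P_j$ equal to $P_1\cdot P_0(C)/P_1(C)$ on $C$, and to $P_0$ off $C$. Its density with respect to $P_0$ lies in $[e^{-2\vartheta},e^{2\vartheta}]$. Therefore

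$$|\tilde P_j-P_0|\le \frac{P_0}{16d^2},\qquad\|\tilde P_j-P_1\|\le|P_0(C)-P_1(C)|+P_0(C^c)+P_1(C^c)\le4e^{-\Lambda}.$$

Take $G_i=\sum_j\ell_j(d^2\alpha_i)(\tilde P_j-P_{\beta_j,0})$ and apply (5). ∎

**The joint law.** We define measures $\Psi_{t,i}$ on blocks $t+1,\dots,B$ by backward recursion. Let $\Psi_{B,i}$ be the unit mass on the empty sequence, and set

$$A_t=\frac1d\sum_iG_i\otimes\Psi_{t,i},\qquad\Psi_{t-1,i}=D^{\otimes(B-t+1)}-2d\,\ell_i(0)A_t .$$

Each $A_t$ has total mass zero. If $0\le\Psi_{t,i}\le2D^{\otimes(B-t)}$ for all $i$, then $|A_t|\le D^{\otimes(B-t+1)}/(4d)$, and the same bounds follow for $t-1$. So every $\Psi_{t,i}$ is a probability measure. With $p_t=2^{t-1}/(2^B-1)$, define

$$\mu=\sum_{t=1}^Bp_t\,\frac1d\sum_iO^{\otimes(t-1)}\otimes P_{\alpha_i,\alpha_i}\otimes\Psi_{t,i}.$$

**Lemma 8.** *Under $\mu$, for $|I|\le k$, the pair $(z_I,w)$ is within total variation $(8d+1)e^{-\Lambda}$ of $z_I$ paired with independent $\mathrm{Ber}(\eta)$ bits.*

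*Proof.* Write $P_{\alpha_i,\alpha_i}\otimes\Psi_{t,i}$ as

$$(P_{\alpha_i,\alpha_i}-P_{\alpha_i,0})\otimes\Psi_{t,i}\;+\;P_{\alpha_i,0}\otimes(\Psi_{t,i}-D^{\otimes(B-t)})\;+\;P_{\alpha_i,0}\otimes D^{\otimes(B-t)},$$

and average over $i$.

- By Lemma 7, the first term is equivalent to $A_t$ plus an error of norm at most $8de^{-\Lambda}$.
- By (5), the second is equivalent to $-2\,O\otimes A_{t+1}$, where $A_{B+1}=0$.
- The third terms contribute to $\mu$ a probability measure $\mu_0$ under which $w$ is i.i.d. $\mathrm{Ber}(\eta)$ and independent of $z$.

Since $p_{t+1}=2p_t$, the first two kinds of term telescope:

$$\sum_tp_t\big(O^{\otimes(t-1)}\otimes A_t-2\,O^{\otimes t}\otimes A_{t+1}\big)=p_1A_1 .$$

Here $\|p_1A_1\|\le p_1\le e^{-\Lambda}$. So $\mu\equiv\mu_0+\sigma$ with $\|\sigma\|\le(8d+1)e^{-\Lambda}$. Passing from $\mu$ to $\mu_0$ costs at most $\|\sigma\|/2$ in total variation. Restoring the marginal of $z_I$ costs at most the same. ∎

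**The design.** Draw a block $\tau$ with probabilities $p_t$, and a uniform index $i$. Set $z=0$ before block $\tau$, and draw its bits i.i.d. $\mathrm{Ber}(\alpha_i)$ in block $\tau$. Independently draw $(z,\tilde w)$ on the later blocks from $\Psi_{\tau,i}$. The keys are $\kappa_j=z_j$, and $\mathrm{dec}_j=y\oplus z_j$. At the sensing step of round $j$:

- If the state is intact, or the round lies in a block $t\le\tau$, the action is flipped with probability $\eta$ and the display is $b_j\oplus z_j$.
- Otherwise the action is unperturbed and the display is $b_j\oplus\tilde w_j$.

**Proof of Theorem 2(b).** To stay intact through block $\tau$, the agent must guess each $z_j$ from one copy flipped with probability $\eta$. Since $\alpha_i\le\eta$, the best guess is 0, even given $\tau$ and $i$. So it stays intact with probability at most $(1-\Lambda/K)^K\le e^{-\Lambda}$.

Draw the episode's action flips in advance. Let $w$ equal $z$ XOR these flips through block $\tau$, and $\tilde w$ afterwards. Then $(z,w)\sim\mu$, whatever the strategy. If the state is broken by the end of block $\tau$, the transcript is exactly what the null environment produces from the bits $w$.

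By Lemma 8, the design is $(k,(8d+2)e^{-\Lambda})$-hiding, with $\omega_j=\eta$.

Again assume $x=(n+1)e^{-\Lambda}\le1$. As $(1-\eta)^J\le e^{-2\Lambda}$, we have $\Delta\le10dx$. Since $J\le H/4$, we have $10d(J^k+1)\le10H^k$ and $kJ^k\le H^k$. Lemma 5 finishes the proof. ∎

## C Proof of Theorem 4

Use the lock of Appendix B.1 with $\mathcal A=\{0,1,2,3\}$, $m=\lfloor H/8\rfloor$ and $J=2m$. Draw independent uniform signs $\sigma_1,\dots,\sigma_J\in\{+,-\}$, shared by all addresses.

Every sensing state of round $j$, intact or broken, independently draws a uniform $t\in\{2,3\}$. With probability $\eta$, action 0 is replaced by 1 and action 1 is replaced by $t$. Actions 2 and 3 are unperturbed. The children independently draw their displays:

| Shadow action | Display |
|---|---|
| $0$ | $\sigma_j$ with probability $\lambda^2$, otherwise $0$ |
| $1$ | $-\sigma_j$ with probability $\lambda$, otherwise $1$ |
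| $t$ | $\sigma_j$ |
| $5-t$ | $-\sigma_j$ |

For each sign $\sigma$, let $f_\sigma$ output $(1,0,0,0)$ on displays $0$ and $\sigma$, and $(\eta,1-\eta,0,0)$ otherwise. The policy $\rho$ reaches only children 0 and 1, where $f_{\sigma_j}$ is exact. So $f_+$, $f_-$ and the two fixed models form a transition-realizable class.

Consider an idealized experiment in which rewards are 0 and everything except the signs is redrawn in each episode. At a sensing step, each of the two signs is displayed with probability $\eta\lambda$ under action 0, $\eta$ under action 1, and $1/2$ under actions 2 and 3. The transcript is therefore independent of the signs.

Whether the current episode is intact at the start of round $j$ involves only earlier signs. So $\sigma_j$ is uniform given the transcript and this event. We bound the chance of breaking in round $j$ for each action:

- Under action 0, a sign is displayed with probability $2\eta\lambda$, and then $b_j$ is conditionally uniform. The episode breaks with probability at least $\eta\lambda$.
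- Under action 1, it breaks with probability at least $\eta$.
- Under actions 2 and 3, it always breaks.

Each episode thus ends intact with probability at most $(1-\eta^2)^{2m}$.

Append one episode played by the output policy. The real and idealized experiments can be coupled to agree unless an address repeats or an episode ends intact. Let $x=(n+1)e^{-\eta^2m}$, and assume $x\le1$ as before. By (3), the appended episode is rewarded with probability at most $x+x^2\le2x$. ∎
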